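# Euclidean Embeddings of Hyperbolic Maximum Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A concept class represented by hyperplanes in hyperbolic $k$-space embeds in a maximum class represented by hyperplanes in $\mathbb R^k$, simply by forgetting the boundary of the Klein model. The VC dimension of the hyperbolic class may be far smaller than $k$, and we ask whether a more economical embedding then exists. The answer is no: in general not one dimension can be saved. For all $2\le d\le k$ we construct a $d$-maximum class in $\mathbb H^k$ that is contained in the class of no Euclidean or hyperbolic arrangement of dimension $k-1$. Its sign rank is exactly $k+1$. The same construction gives hyperbolic $2$-maximum classes on $n$ colors whose Euclidean embeddings need dimension $\Omega(\log n/\log\log n)$. In the other direction, we prove a dimension reduction theorem with no margin assumption. If every cell of a simple hyperbolic $d$-arrangement meets a ball of bounded radius, then Euclidean dimension $O(d\log(en/d))$ suffices, whatever the value of $k$.

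## 1. Introduction

A class $C\subseteq\{\pm1\}^n$ of VC dimension $d$ is *$d$-maximum* if it has $\sum_{i\le d}\binom ni$ concepts, the most that Sauer's Lemma allows. The classical examples are the cells of a simple arrangement of hyperplanes in $\mathbb R^d$. Compression schemes pass to subclasses, so it matters which classes can be embedded in such an example, and in what dimension.

Rubinstein and Rubinstein (2009) enlarged the supply of geometric examples by moving to hyperbolic space. There the VC dimension $d$ of an arrangement and the dimension $k$ of the space are separate parameters. They observed that every hyperbolic class embeds in a Euclidean maximum class, obtained by extending the hyperplanes beyond the ideal boundary. This raises the VC dimension from $d$ to $k$. Our question, which does not seem to have been considered, is whether that increase is necessary.

> *Does every hyperbolic $d$-maximum class embed in a Euclidean maximum class whose dimension depends only on $d$? If not, how much better than $k$ can one do?*

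The familiar cases suggest a positive answer. Classes of VC dimension one have sign rank at most three (Alon, Haussler and Welzl, 1987). The Hamming ball of radius $d$ is naturally represented in $\mathbb H^n$, yet it embeds in dimension $2d$. Moreover maximum classes have dual VC dimension at most $2d+1$ (Chase et al., 2024), so shattering gives no obstruction. A positive answer would mean that, up to a bounded increase of VC dimension, hyperbolic geometry reaches no new classes.

For arbitrary maximum classes the corresponding question is settled. Building on Ben-David, Eiron and Simon (2002), Alon, Moran and Yehudayoff (2016) found $2$-maximum classes of sign rank $\Omega(\sqrt n/\log n)$. This is the closest earlier work. Their classes come from finite projective planes, and no hyperbolic representation is provided for them. Such a representation is a real restriction, since Lawrence (1983) showed that even arbitrary convex domains fail to represent some classes coming from pseudolines.

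Our main result is that the obvious embedding is optimal for every pair $2\le d\le k$. Thus each additional dimension of hyperbolic space contributes $2$-maximum classes that no arrangement of lower dimension even contains. Rubinstein and Rubinstein asked whether the dimension needed to represent a hyperbolic class exactly is bounded in terms of its VC dimension. It follows that it is not, and that passing to a larger class, of any VC dimension, does not help.

Next we consider the number $n$ of hyperplanes. We show that hyperbolic $2$-maximum classes can require Euclidean dimension $\Omega(\log n/\log\log n)$. Finally we prove an upper bound, logarithmic in $n$ and independent of $k$, for arrangements whose cells all come within a bounded distance of one point. Unlike the reduction of Arriaga and Vempala (2006), it allows arbitrarily thin cells.

The lower bounds rest on a geometric construction. We place the points of a combinatorial grid near the ideal boundary, so that each line of the grid can be given arbitrary labels by its own hyperplane. Every two hyperplanes cross and no three meet. The last step is a counting argument based on Warren's theorem, in the manner of Alon, Frankl and Rödl (1985) and Goodman and Pollack (1986).

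## 2. Background

### 2.1 Arrangements and their Classes

Let $B^k$ be the open unit ball of $\mathbb R^k$, with closure $\bar B^k$ and boundary $S^{k-1}$. We identify $\mathbb H^k$ with $B^k$ by the Klein model, and describe an oriented hyperplane by an affine function vanishing on it.

**Definition 1.** The *class* of affine functions $\ell_1,\dots,\ell_n$ on a domain $\Omega$ consists of the vectors $(\operatorname{sign}\ell_i(x))_{i\le n}$, over all $x\in\Omega$ at which no $\ell_i$ vanishes. It is *Euclidean* if $\Omega=\mathbb R^k$ and *hyperbolic* if $\Omega=B^k$. The indices $i$ are called *colors*.

**Definition 2.** A family of $n>d$ affine functions is a *simple $d$-arrangement in $\mathbb H^k$* if

1. every $d$ of them have independent linear parts and a common zero in $B^k$; and
2. no $d+1$ of them have a common zero in $\bar B^k$.

Using the closed ball in the second condition makes the definition stable under small perturbations. It is otherwise that of Rubinstein and Rubinstein (2009, Section 5), who show that the class of such an arrangement is $d$-maximum. This is the only result of theirs that we use. In particular we do not use their general peeling theorem, to which Chalopin et al. (2022) gave a counterexample.

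**Definition 3.** The *Euclidean dimension* $e(C)$ is the least $m$ such that $C$ is contained in the class of some affine functions on $\mathbb R^m$. The *sign rank* $\operatorname{sr}(C)$ is the least $r$ for which there are vectors $u_i,v_c\in\mathbb R^r$ with $c(i)=\operatorname{sign}\langle u_i,v_c\rangle$ for all colors $i$ and all $c\in C$.

Both definitions involve finitely many strict inequalities, so the functions or vectors may be perturbed into general position. Hence $e(C)$ is the least dimension of a Euclidean maximum class containing $C$. For a class represented in $\mathbb H^k$,
$$\operatorname{sr}(C)-1\le e(C)\le k. \tag{1}$$

**Example 4.** Let $t>0$ satisfy $1/(d+1)<t^2<1/d$. The functions $x_i-t$ form a simple $d$-arrangement in $\mathbb H^n$. Its concepts are those with at most $d$ positive entries. For each of them, some monic polynomial $f$ of degree $2d$ has $\operatorname{sign}(-f(i))=c(i)$ for $i=1,\dots,n$. As $f(i)$ is affine in the coefficients, $e(C)\le 2d$.

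### 2.2 Sign Patterns and Random Projections

We use three standard results.

**Lemma 5** (Warren, 1968). Let $K\ge s$. Then $K$ real polynomials of degree at most $D$ in $s$ variables take at most $(4eDK/s)^s$ sign patterns in $\{\pm1\}^K$.

**Lemma 6** (Cover, 1965). Let $u_1,\dots,u_L\in\mathbb R^r$, where $L\ge r$ and every $r$ of the vectors are independent. Then $(\operatorname{sign}\langle u_i,v\rangle)_i$ takes exactly $2\sum_{j<r}\binom{L-1}{j}$ values in $\{\pm1\}^L$. For $L=2r$ this number is $2^{L-1}$.

The set of these values is determined by the signs of the $r\times r$ determinants of the $u_i$. Indeed, by separation and Carathéodory's theorem, a pattern is missing exactly when it agrees with the signs of a linear dependence among some $r+1$ of the vectors. Cramer's rule gives the signs of that dependence.

**Lemma 7** (Baraniuk et al., 2008, Lemma 5.1, applied to Gaussian matrices with a union bound and polarization). Let $0<\varepsilon<1/2$, and let $V_1,\dots,V_K\subseteq\mathbb R^k$ be subspaces of dimension at most $D$. There is a linear map $\Pi:\mathbb R^k\to\mathbb R^m$, with $m=O_\varepsilon(D+\log K)$, such that
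$$|\langle\Pi a,\Pi a'\rangle-\langle a,a'\rangle|\le\varepsilon|a||a'|$$
whenever $a,a'$ lie in a common $V_j$.

## 3. Preliminaries

### 3.1 From Cylinders to Balls

Our arrangements are most easily built in a cylinder.

**Lemma 8.** Suppose that affine functions on $\mathbb R^m\times\mathbb R$ satisfy Definition 2 with $B^m\times\mathbb R$ in place of the ball. Let $F\subset B^m\times\mathbb R$ be finite. After rescaling the last coordinate, the functions form a simple $d$-arrangement in $\mathbb H^{m+1}$, and $F\subset\mathbb H^{m+1}$.

**Proof.** Add to $F$ a common zero in the cylinder for each set of $d$ functions. For large $T$, the ellipsoid $|y|^2+z^2/T^2<1$ contains this finite set. Its closure lies in the closed cylinder. ∎

### 3.2 Raising the VC Dimension

The next lemma uses rapidly increasing weights, as in the unions of oriented matroids of Lawrence and Weinberg (1981).

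**Lemma 9.** Let $C$ be the class of a simple $d$-arrangement of $n\ge d+2$ hyperplanes in $\mathbb H^k$, and let $\eta\in\{\pm1\}^n$. Then $C\cup\{\eta\}$ is contained in the class of a simple $(d+1)$-arrangement in $\mathbb H^{k+1}$.

**Proof.** For large $T$ put $\ell_i'(x,w)=\ell_i(x)+\eta_iT^iw$. Consider a set $S$ of colors with largest element $j$. The equation $\ell_j'=0$ determines $w$ from $x$. Eliminating $w$ from the other functions leaves
$$\ell_i(x)-\eta_i\eta_jT^{i-j}\ell_j(x),\qquad i\in S\setminus\{j\}.$$
These tend to the original functions as $T\to\infty$. So for large $T$, every $d+1$ of the $\ell_i'$ have independent linear parts and a common zero in $B^k\times\mathbb R$, while no $d+2$ have a common zero in $\bar B^k\times\mathbb R$.

The concepts of $C$ occur at points $(x,0)$, and $\eta$ occurs at $(0,w)$ for large $w$. Apply Lemma 8. ∎

### 3.3 Crossing Families

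**Definition 10.** A finite family $\Phi$ of distinct affine functions on $\mathbb R^m$ is a *crossing family* if every two agree at some point of $B^m$, and no three agree at any point of $\bar B^m$.

Suppose such a family has at least three members. Then the functions $z-\varphi(y)$, for $\varphi\in\Phi$, satisfy the hypothesis of Lemma 8 with $d=2$. Thus the graphs of a crossing family represent a $2$-maximum class in $\mathbb H^{m+1}$.

## 4. Hyperbolic Classes of Full Euclidean Dimension

We can now state our main theorem.

**Theorem 11.** For all integers $2\le d\le k$ there is a simple $d$-arrangement in $\mathbb H^k$ whose $d$-maximum class $C$ satisfies
$$e(C)=k\qquad\text{and}\qquad\operatorname{sr}(C)=k+1.$$

**Corollary 12.** For no $d\ge2$ do all hyperbolic $d$-maximum classes embed in Euclidean maximum classes of bounded dimension. Moreover, for each $k\ge d$, some $d$-maximum class in $\mathbb H^k$ is contained in the class of no arrangement in $\mathbb H^{k-1}$.

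The corollary follows from the theorem and (1). We prove the theorem in three steps.

### 4.1 Adding a Bundle Near the Ideal Boundary

We first enlarge a crossing family by a bundle of very steep, nearly parallel graphs. The new graphs cross the old ones inside a small cap, where the old ones are disjoint. They cross each other at heights that the old ones never reach. Each new graph also passes on prescribed sides of $m+1$ points.

**Lemma 13.** Let $m\ge2$, let $\Phi$ be a crossing family on $\mathbb R^m$, and let $U\subseteq S^{m-1}$ be nonempty and relatively open. Suppose we are given distinct reals $\zeta_0,\dots,\zeta_m$, finitely many distinct reals $h_\beta$, and signs $b_{\beta\gamma}\in\{\pm1\}$ for $0\le\gamma\le m$.

Then there are points $\xi_0,\dots,\xi_m\in U$ and new affine functions $\varphi_\beta$, forming a crossing family together with $\Phi$, such that
$$\operatorname{sign}\bigl(h_\beta+\zeta_\gamma-\varphi_\beta(\xi_\gamma)\bigr)=b_{\beta\gamma}\qquad\text{for all }\beta,\gamma. \tag{2}$$

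**Proof.** We choose, in this order, a cap, perturbations $\tau_\beta$, a small number $\varepsilon$, and a large number $W$.

*The cap.* Two distinct affine functions agree on a nowhere dense subset of the sphere. So the members of $\Phi$ take distinct values at some point of $U$. Rotate this point to $(0,\dots,0,1)$, and write $y=(x,y_m)$ with $x\in\mathbb R^{m-1}$. Choose $c\in(1/2,1)$ so close to $1$ that the cap
$$K=\{y\in\bar B^m: y_m\ge 2c-1\}$$
satisfies $K\cap S^{m-1}\subseteq U$, and no two members of $\Phi$ agree anywhere on $K$. Fix $A>0$ with $|\varphi|\le A$ on $\bar B^m$ for all $\varphi\in\Phi$.

*The perturbations.* Choose affinely independent points $x_1,\dots,x_m\in\mathbb R^{m-1}$ of norm $\sqrt{1-c^2}$, and put $x_0=x_1$. Since $\zeta_0\ne\zeta_1$, the $m+1$ points $(x_\gamma,\zeta_\gamma)$ are affinely independent in $\mathbb R^m$. Hence there are affine functions
$$\tau_\beta(x,w)=t_\beta(x)+a_\beta w\qquad\text{with}\qquad\operatorname{sign}\tau_\beta(x_\gamma,\zeta_\gamma)=b_{\beta\gamma}.$$
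These conditions are open, and the $h_\beta$ are distinct. So we may perturb the $a_\beta$ until they are distinct and no three of the points $(a_\beta,h_\beta)$ are collinear. The slopes
$$\rho_{\beta\beta'}=\frac{h_\beta-h_{\beta'}}{a_\beta-a_{\beta'}}$$
are then nonzero, and $\rho_{\beta\beta'}\ne\rho_{\beta\beta''}$ for distinct $\beta,\beta',\beta''$.

*The choice of $\varepsilon$.* Put
$$F_\beta(x,w)=w+h_\beta-\varepsilon\tau_\beta(x,w).$$
For $\beta\ne\beta'$, the equation $F_\beta=F_{\beta'}$ is equivalent to
$$w=\frac{\rho_{\beta\beta'}}{\varepsilon}-\frac{t_\beta(x)-t_{\beta'}(x)}{a_\beta-a_{\beta'}}.$$
At a solution with $|x|\le1$, both $w$ and the common value of the two functions are $\rho_{\beta\beta'}/\varepsilon+O(1)$, uniformly in $x$, as $\varepsilon\to0$. We can therefore fix $\varepsilon>0$, with all $|\varepsilon a_\beta|<1/2$, such that on the region $|x|\le1$:

- **(a)** no three of the $F_\beta$ agree;
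- **(b)** wherever two agree, their common value has absolute value greater than $A$.

Each $F_\beta$ increases in $w$ with slope at least $1/2$. So there is $W_0>\max_\gamma|\zeta_\gamma|$ such that:

- **(c)** if $|x|\le1$, then $F_\beta(x,w)>A$ for $w\ge W_0$, and $F_\beta(x,w)<-A$ for $w\le-W_0$;
- **(d)** every two of the $F_\beta$ agree at some point $(0,w)$ with $|w|<W_0$.

*The new functions.* For $W>W_0/(1-c)$ define
$$\varphi_\beta(x,y_m)=F_\beta(x,w),\qquad w=W(y_m-c).$$
They are distinct, and by (c) none belongs to $\Phi$. The segment $x=0$, $|w|\le W_0$ lies in $B^m$. On this segment, every two new functions agree somewhere by (d). Each new function also agrees somewhere with each old one, by (c) and the intermediate value theorem.

Now consider three functions on $\bar B^m$. Three new ones never agree, by (a). Two new ones and an old one never agree, by (b). If a new function agrees with an old one, then $|w|<W_0$ by (c). The point then lies in $K$, so no second old function takes the same value. Hence the enlarged family is a crossing family.

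Finally let $\xi_\gamma$ be the point of $S^{m-1}$ whose last coordinate is $c+\zeta_\gamma/W$ and whose first $m-1$ coordinates form a positive multiple $x_\gamma'$ of $x_\gamma$. It lies in $K$, and therefore in $U$. We have
$$h_\beta+\zeta_\gamma-\varphi_\beta(\xi_\gamma)=\varepsilon\,\tau_\beta(x_\gamma',\zeta_\gamma).$$
Since $x_\gamma'\to x_\gamma$ as $W\to\infty$, equation (2) holds for large $W$. ∎

### 4.2 Representing a Labeled Grid

Let $G=\{0,\dots,q-1\}^L$. A *line* of $G$ is a set obtained by fixing all coordinates but one, and $\Lambda$ denotes the set of lines. There are $N=q^L$ points and $LN/q$ lines. Each line has $q$ points, and each point is on $L$ lines. A *labeling* assigns a sign $b(p,\lambda)$ to each pair with $p\in\lambda$.

We organize the lines by prefixes and suffixes. This is the familiar way of viewing the grid as a system of points and rectangles (Chazelle, 1990; Basit et al., 2021). Here a prefix selects a cap on the ideal boundary, and a suffix selects a height.

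**Proposition 14.** Let $q\ge3$ and $L\ge2$, let $b$ be any labeling of $G$, and let $n\ge|\Lambda|$. There is a simple $2$-arrangement of $n$ hyperplanes in $\mathbb H^q$, whose colors include $\Lambda$, such that its class contains

1. the all-positive concept; and
2. for each $p\in G$, a concept $c_p$ with $c_p(\lambda)=b(p,\lambda)$ for every line $\lambda\ni p$.

**Proof.** Let $m=q-1$, and give $p$ the height $z_p=\sum_{s=1}^Lp_sq^s$. We build a crossing family on $\mathbb R^m$, starting from the empty family. Along the way we assign a nonempty open set $U_\alpha\subseteq S^{m-1}$ to each word $\alpha$ of length at most $L$ in the digits $0,\dots,m$. The empty word receives the whole sphere.

Process the words of length less than $L$ in order of length. Let $\alpha=(\alpha_1,\dots,\alpha_{t-1})$. Each suffix $\beta=(\beta_{t+1},\dots,\beta_L)$ specifies a line
$$\lambda(\alpha,\beta)=\{(\alpha,\gamma,\beta):0\le\gamma\le m\},$$
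and each line of $G$ arises exactly once in this way. Apply Lemma 13 to the family built so far, with $U=U_\alpha$ and
$$\zeta_\gamma=\sum_{s<t}\alpha_sq^s+\gamma q^t,\qquad h_\beta=\sum_{s>t}\beta_sq^s,\qquad b_{\beta\gamma}=b\bigl((\alpha,\gamma,\beta),\lambda(\alpha,\beta)\bigr).$$
This adds a function $\varphi_\lambda$ for each $\lambda=\lambda(\alpha,\beta)$. For $p=(\alpha,\gamma,\beta)$ we have $z_p=h_\beta+\zeta_\gamma$. So at $y=\xi_\gamma$,
$$\operatorname{sign}\bigl(z_p-\varphi_\lambda(y)\bigr)=b(p,\lambda). \tag{3}$$
Let $U_{\alpha\gamma}\subseteq U_\alpha$ be a neighborhood of $\xi_\gamma$ on which (3) persists for every $\beta$.

After all words have been processed, use Lemma 13 to add further functions one at a time until there are $n$.

For $p\in G$, the set $U_p$ lies in $U_\alpha$ for every prefix $\alpha$ of $p$. Hence (3) holds on $U_p$ for all $L$ lines through $p$. Take $y\in U_p$, and move $(y,z_p)$ slightly, into the open cylinder and off all the graphs. This gives the concept $c_p$. A point $(0,z)$ with $z$ large gives the all-positive concept. Lemma 8 completes the proof. ∎

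Note that the dimension of the space does not depend on $L$.

### 4.3 Proof of Main Theorem

By (1), it suffices to find a simple $d$-arrangement in $\mathbb H^k$ whose class has sign rank greater than $k$.

If $k=d$, take $d+1$ hyperplanes bounding a simplex inside the ball. Their class misses only one sign vector. A class on $d+1$ colors with sign rank at most $d$ misses at least two, by a linear dependence among the $u_i$ and its negative.

Now let $k>d$, and put $q=k-d+2\ge3$. Take the grid $G$ with $L$ large, and let $n=|\Lambda|=LN/q$. Choose a labeling $b$ and vectors $\eta^1,\dots,\eta^{d-2}\in\{\pm1\}^\Lambda$, with all signs independent and uniform. Apply Proposition 14, and then apply Lemma 9 once for each $\eta^j$. The result is a simple $d$-arrangement in $\mathbb H^k$. Its class $C$ contains every $c_p$, every $\eta^j$, and the all-positive concept.

Suppose that $\operatorname{sr}(C)\le k$. Then there are vectors $u_\lambda$ and a configuration
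$$\mathbf v=\bigl((v_p)_{p\in G},\ w_0,\dots,w_{d-2}\bigr)$$
in $\mathbb R^k$ such that, for every line $\lambda$,
$$\operatorname{sign}\langle u_\lambda,v_p\rangle=b(p,\lambda)\ \ (p\in\lambda),\qquad \operatorname{sign}\langle u_\lambda,w_j\rangle=\eta^j(\lambda)\ \ (j\ge1),\qquad\langle u_\lambda,w_0\rangle>0. \tag{4}$$
After a perturbation, every $k$ vectors of $\mathbf v$ are independent. We show that such a configuration is unlikely to exist.

For a given $\lambda$, condition (4) involves $q+d-1=k+1$ vectors of $\mathbf v$. They have a linear dependence, unique up to scale, with no zero coefficient. Scale it so that the coefficient of $w_0$ is positive. No linear functional can have the sign of the coefficient on each of these vectors. So one of the $2^k$ possible values of the $k$ random signs in (4) is *forbidden*.

By Cramer's rule, the forbidden value is determined by the signs of $k+1$ determinants. Call the list of these signs, over all lines, the *type* of $\mathbf v$. Different lines use disjoint sets of random signs. Hence, for a fixed type, the probability of avoiding every forbidden value is
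$$(1-2^{-k})^n\le\exp(-2^{-k}LN/k).$$

A type is a sign pattern of $K=(k+1)n$ polynomials of degree $k$ in $s=k(N+d-1)$ variables. For large $L$ we have $kN\le s\le2kN\le K$. By Lemma 5, the number of types is at most
$$\left(\frac{4e(k+1)L}{q}\right)^{2kN}\le(4ekL)^{2kN}.$$
Therefore (4) has a solution with probability at most
$$\exp\Bigl(N\bigl(2k\ln(4ekL)-2^{-k}L/k\bigr)\Bigr).$$
This is less than one when $L$ is large in terms of $k$. Some choice of signs thus gives $\operatorname{sr}(C)>k$. ∎

## 5. Arrangements with Few Hyperplanes

The preceding proof needs a very large grid in order to gain the last dimension. Exchanging the roles of points and lines in the count gives a better bound in terms of $n$.

**Theorem 15.** Fix $d\ge2$. For every large $n$ there is a hyperbolic $d$-maximum class $C$ on $n$ colors with
$$e(C)\ge\left(\frac16-o(1)\right)\frac{\ln n}{\ln\ln n}.$$

**Proof.** By Lemma 9 we may assume $d=2$. Let $L=2r$ be the largest even integer with $L^{3L}\le n$, so that $L=(1/3-o(1))\ln n/\ln\ln n$. We may assume $L\ge12$. Put $q=L^3$. Then $|\Lambda|=L^{3L-2}\le n$, and Proposition 14 gives a class on $n$ colors for each of the $2^{LN}$ labelings $b$.

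Suppose the class belonging to $b$ has sign rank at most $r$. Choose representing vectors $u_\lambda\in\mathbb R^r$ in general position. For each $p\in G$, record the signs of the $r\times r$ determinants formed from the $L$ vectors $u_\lambda$ with $\lambda\ni p$.

These are at most $N2^L$ polynomials of degree $r$, and we repeat some to have exactly that many. The number of variables is $r|\Lambda|=N/(2L)$. By Lemma 5, the number of possible records is at most
$$\bigl(4eL^22^L\bigr)^{N/(2L)}<2^N,$$
since $4eL^2<2^L$ for $L\ge12$.

Given the record, Lemma 6 and the remark following it leave $2^{L-1}$ possibilities for the labels $(b(p,\lambda))_{\lambda\ni p}$ at each point $p$. So fewer than $2^N\cdot2^{(L-1)N}=2^{LN}$ labelings give a class of sign rank at most $r$. For any other labeling, $e(C)\ge r$ by (1). ∎

## 6. Arrangements of Bounded Radius

The construction above places its cells in ever smaller caps, and so very far out in hyperbolic space. When the cells stay near one point, a logarithmic number of Euclidean dimensions is always enough. Say that an arrangement has *radius at most $R$* if some ball of hyperbolic radius $R$ meets every cell.

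**Theorem 16.** For every $R$ there is a constant $\kappa(R)$ with the following property. If $C$ is the class of a simple $d$-arrangement of $n$ hyperplanes in $\mathbb H^k$ of radius at most $R$, where $d\ge1$, then
$$e(C)\le\kappa(R)\,d\ln(en/d).$$

**Proof.** We find a subspace of this dimension meeting the Euclidean extension of every cell.

Move the center of the ball to the origin by an isometry, and put $\delta=1-\tanh R$. Write $\ell_i(x)=\langle a_i,x\rangle+b_i$. Each $c\in C$ occurs at a point $x_c$ with $|x_c|\le1-\delta$. For each $c$ and each set $S$ of $d+1$ colors, let
$$V(c,S)=\operatorname{span}\bigl(x_c,\ (a_i)_{i\in S}\bigr).$$
There are at most $(en/d)^{2d+1}$ such subspaces, each of dimension at most $d+2$. Lemma 7 with $\varepsilon=\delta/32$ gives a map $\Pi:\mathbb R^k\to\mathbb R^m$ with $m\le\kappa(R)\,d\ln(en/d)$. We claim that the class of the functions $\ell_i\circ\Pi^{\mathsf T}$ on $\mathbb R^m$ contains $C$.

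Fix $c$, write $x_0=x_c$, and reorient the hyperplanes so that all $\ell_i(x_0)>0$. No $d+1$ of the $\ell_i$ have a common zero in $\bar B^k$. By compactness, we can choose $0<\theta\le\min_i\ell_i(x_0)$ so small that
$$\text{no }d+1\text{ of the }\ell_i\text{ equal }\theta\text{ at a common point of }\bar B^k. \tag{5}$$
Let $P=\{x\in\mathbb R^k:\ell_i(x)\ge\theta\text{ for all }i\}$. It suffices to show that the image of $\Pi^{\mathsf T}$ meets $P$.

We pass continuously from the identity to $\Pi$. For $0\le t\le1$ put
$$J_ta=(\sqrt{1-t}\,a,\ \sqrt t\,\Pi a)\in\mathbb R^{k+m},\qquad M_t=J_t^{\mathsf T}J_t.$$
For $a,a'$ in a common $V(c,S)$,
$$|\langle a,(M_t-I)a'\rangle|\le\varepsilon|a||a'|,\qquad\text{and so}\qquad \tfrac12|a|\le|J_ta|\le2|a|. \tag{6}$$
For $t<1$ the matrix $M_t$ is positive definite, so the polyhedron $P_t=\{y:J_t^{\mathsf T}y\in P\}$ is nonempty. Let $D(t)$ be its distance from $J_tx_0$. Then
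$$D(t)^2=\min_{x\in P}\ \langle x-M_tx_0,\ M_t^{-1}(x-M_tx_0)\rangle.$$
Thus $D$ is continuous on $[0,1)$, and $D(0)=0$.

We claim that $D(t)\le\delta/8$ implies $D(t)\le\delta/16$. Let $y$ be the point of $P_t$ nearest to $J_tx_0$. Call a color $i$ *active* if $\ell_i(J_t^{\mathsf T}y)=\theta$.

First, at most $d$ colors are active. Otherwise let $S$ consist of $d+1$ active colors, and let $h$ be the orthogonal projection of $J_t^{\mathsf T}y-x_0$ onto $V(c,S)$. Then $\ell_i(x_0+h)=\theta$ for $i\in S$. By (6),
$$|h|^2=\langle J_th,\ y-J_tx_0\rangle+\langle h,(M_t-I)x_0\rangle\le(2D(t)+\varepsilon)|h|.$$
Hence $|h|<\delta$ and $x_0+h\in B^k$, contradicting (5).

So some $V=V(c,S)$ contains $a_i$ for every active $i$. As $M_t$ is positive definite, there is $g\in V$ with
$$\langle a,M_tg\rangle=\langle a,(I-M_t)x_0\rangle\qquad\text{for all }a\in V.$$
The point $y'=J_t(x_0+g)$ satisfies $\ell_i(J_t^{\mathsf T}y')=\ell_i(x_0)\ge\theta$ for every active $i$. By convexity, $y$ remains the nearest point when the inactive constraints are dropped. Hence $D(t)\le|J_tg|$. Taking $a=g$ and using (6) gives
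$$|J_tg|^2\le\varepsilon|g|\le2\varepsilon|J_tg|.$$
So $D(t)\le2\varepsilon=\delta/16$, as claimed.

By continuity, $D(t)\le\delta/16$ throughout $[0,1)$. The nearest points therefore stay bounded, and have a limit point $y$ as $t\to1$. Since $P$ is closed, $J_1^{\mathsf T}y\in P$. This point lies in the image of $\Pi^{\mathsf T}$. ∎

## 7. Conclusions and Open Problems

Theorem 11 determines the largest Euclidean dimension of a $d$-maximum class in $\mathbb H^k$ for all $2\le d\le k$: it is $k$. The expressive power of hyperbolic arrangements therefore cannot be recovered in Euclidean space by any bounded increase of VC dimension.

We have not determined the growth in terms of the number of colors. For hyperbolic $2$-maximum classes it lies between the bound of Theorem 15 and the bound $O(\sqrt n)$, which Alon, Moran and Yehudayoff (2016) proved for all classes of VC dimension two. Theorem 16 suggests that the lower end is nearer the truth.

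**Question 17.** Does Theorem 16 hold with a constant independent of the radius?

**Question 18.** For fixed radius and fixed VC dimension, is the Euclidean dimension bounded independently of $n$?
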